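# SHARP PREDICTION RATES FOR BOUNDED LIPSCHITZ REGRESSION WITH MARTINGALE NOISE UNDER ERGODIC AND MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often a predictor must err along the path of an unbounded stationary ergodic process, when the regression function is bounded and Lipschitz, the noise is a martingale difference, and only unconditional moments are assumed. Consider the Markov processes of order $s$ in this class with a finite moment of order $\gamma>1$. The optimal almost sure order of the number of errors of size at least $\eta\in(0,1]$ among $n$ predictions is $n^{(s+\kappa)/(s+\kappa+\gamma)}$, where $\kappa=\max\{2,\gamma/(\gamma-1)\}$. The classical rate $n^{-2/(s+2)}$ for the time-averaged squared error can be guaranteed if and only if $\gamma>2+4/s$. The lower bounds hold for all predictors, already under geometric mixing. One partitioning predictor with no tuning parameter attains them without mixing.

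*Mathematics subject classification*: primary 62G08; secondary 60F15, 62M20.
*Keywords and phrases*: Ergodic processes, lower bound, Markov processes, martingale difference, partitioning estimate, prediction.

## 1. Introduction

Consider a stationary ergodic sequence $(X_i,Y_i)$, $i\ge1$, in $\mathbb R^d\times\mathbb R$, with regression function $\Psi(x)=\mathrm E(Y_1\mid X_1=x)$. A *predictor* is a sequence of measurable functions $\hat Y_i$ of $(X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i)$. We measure its performance by

$$e_i=|\hat Y_i-\Psi(X_i)|,\qquad M_n(\eta)=\#\{i\le n: e_i\ge\eta\},\qquad \mathscr E_n(p)=\frac1n\sum_{i=1}^n e_i^p. \tag{1.1}$$

The main case is that of a real Markov process $\{Z_i\}$ of order $s$, where

$$X_i=(Z_i,\dots,Z_{i+s-1}),\qquad Y_i=Z_{i+s}. \tag{1.2}$$

Laïb [10] proved that the partitioning estimate of $\Psi$ converges almost surely, uniformly on a compact set. He assumes that $\Psi$ is bounded and Lipschitz, that the noise is a martingale difference, and that certain conditional densities are regular. The response needs only a moment of order $\gamma$, which his bandwidth condition forces to exceed 6. His Corollary 1 states that, in the case (1.2), $e_n$ tends to zero once it is multiplied by an indicator confining $X_n$ to a bounded set. His Remark 8 observes that results under ergodicity come without rates.

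Several related results are known. Györfi *et al.* [5], following Bailey and Ryabko, show that $e_n\to0$ cannot be guaranteed when $\Psi$ is arbitrary. Morvai and Weiss [11] obtain convergence in Cesàro mean under moment conditions, and Yakowitz *et al.* [14] estimate $\Psi$ consistently when a Lipschitz constant is known. Neither result has a rate. Rates for time-averaged errors under arbitrary sampling are given by Kulkarni and Posner [9] for covariates in a totally bounded set, and by Rakhlin and Sridharan [12] for bounded responses. Delattre and Gaïffas [3] obtain random pointwise rates for martingale noise with conditional exponential moments.

For independent data, Kohler *et al.* [6, 7] show that Stone's rate [13] survives when $X_1$ is unbounded but has enough moments. They assume a bounded conditional variance, as does work on heavy-tailed noise such as [8]. The unconditional moment assumption of [10] is weaker in this respect, since it allows the noise to be largest where the data are scarcest.

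The purpose of this paper is to find exactly how far Laïb's corollary can be improved. We show that no moment condition allows the indicator to be removed, whatever the predictor. We then determine the optimal order of $M_n(\eta)$ jointly in $n$ and $\eta$, for all moment exponents $\gamma>1$. In contrast with the rates above, our bounds are almost sure, allow unbounded covariates and unbounded or infinite conditional variances, and need no mixing. We have not found the exponents in the literature even for independent data.

For example, take $s=1$ and $\Psi$ bounded and Lipschitz. With four moments, the optimal order of $M_n(1)$ is $n^{3/7}$ and that of $\mathscr E_n(2)$ is $n^{-4/7}$. The latter becomes $(\log n/n)^{2/3}$ with six moments, and $n^{-2/3}$ with more than six.

Our predictor is the truncated partitioning series of [14], with a data-driven truncation level. The lower bound uses Assouad's random signs [2], placed on infinitely many scales as in [1]. For $\gamma<2$ it also uses the rare large values familiar from mean estimation [4].

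Section 2 gives the assumptions and the predictor, and Section 3 states three propositions. The main theorems are in Section 4. Section 5 treats average errors and Section 6 treats Markov processes. The two longer proofs are in the appendices.

## 2. Notation, definitions and assumptions

We write $|x|$ for the maximum norm, $I\{A\}$ for the indicator of $A$, $\mu$ for the law of $X_1$, and $\mathscr C_0$ for the continuous functions vanishing at infinity. Our $Y_i$ plays the role of $\rho(Y_i)$ in [10]. In almost sure upper bounds, $C$ is a finite constant which may depend on the path and change from line to line. It never depends on the variables $i,n,h,R,\eta$.

For $\alpha>0$ and $\gamma>1$, let $\mathscr P(\alpha,\gamma)$ be the class of processes such that:

(H1) $\{(X_i,Y_i)\}$ is stationary and ergodic.

(H2) $\mathrm E(Y_i\mid X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i)=\Psi(X_i)$ for all $i\ge1$.

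(H3) $\Psi$ is bounded and Lipschitz.

(H4) $\mathrm E|X_1|^\alpha<\infty$ and $\mathrm E|Y_1|^\gamma<\infty$.

These are (A4) and (A6)–(A9) of [10], together with a moment of $X_1$. In the case (1.2) that moment is automatic, with $\alpha=\gamma$. Put

$$q=\min(\gamma,2),\quad \kappa=\frac q{q-1},\quad D=d+\kappa,\quad \lambda=\Big(1+\frac d\alpha+\frac\kappa\gamma\Big)^{-1},\quad r=\lambda D. \tag{2.1}$$

Extend the process to $i\in\mathbb Z$, and set $\mathscr F_i=\sigma((X_l,Y_l):l\le i)$ and $\mathscr G_i=\sigma(X_i,\mathscr F_{i-1})$. By (H2), stationarity and martingale convergence, the noise $\varepsilon_i=Y_i-\Psi(X_i)$ satisfies $\mathrm E(\varepsilon_i\mid\mathscr G_i)=0$. The ergodic theorem gives, almost surely,

$$\sum_{i=1}^n\big[|X_i|^\alpha+\mathrm E(|Y_i|^\gamma\mid\mathscr G_i)\big]\le Cn\quad\text{for all }n. \tag{2.2}$$

Our lower bounds use processes which also satisfy the density assumptions of [10].

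DEFINITION. Take a process in $\mathscr P(\alpha,\gamma)$ with $|\Psi|\le1$ and Lipschitz constant at most 2.

- It is an *independent example* if the pairs are independent and $X_1$ has a density in $\mathscr C_0$ which is positive near 0.
- It is a *Markov example* if it has the form (1.2), where $\{Z_i\}$ is Markov of order $s=d$ and geometrically $\phi$-mixing, with the following properties. The density $f$ of $Z_1$ is positive near 0. Both $f$ and the conditional densities $f_i$ of $Z_i$ given $Z_1,\dots,Z_{i-1}$ belong to $\mathscr C_0$. Almost surely, $n^{-1}\sum_{i\le n}f_i\to f$ uniformly.

In the second case the density conditions must be read for the scalar series, because under (1.2) the vector $X_i$ is a function of the preceding pair.

We now define the predictor. The letter $h$ ranges over $1,\frac12,\frac14,\dots$. A *cube of side $h$* is a set $Q=h(z+[0,1)^d)$ with $z\in\mathbb Z^d$, and $Q_h(x)$ is the one containing $x$. For $h<1$, the *parent* $Q'$ is the cube of side $2h$ containing $Q$.

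Let $N_n(Q)$ be the number of $i\in\{1,\dots,n\}$ with $X_i\in Q$. Let $\bar Y_n(Q)$ be the mean of the corresponding $Y_i$, or 0 if there are none. Set $\delta_n(Q)=\bar Y_n(Q)-\bar Y_n(Q')$, with $\delta_n(Q)=\bar Y_n(Q)$ when $h=1$.

Call $Q$ *eligible* at time $n\ge3$ if $h\ge1/\log n$ and $N_n(Q)\ge n/\log n$. Let $K_n$ be the maximum of $|\delta_n(Q)|/h$ over eligible cubes, or 0 if there are none. Writing $[y]_b$ for the point of $[-b,b]$ nearest to $y$, define

$$\hat Y_{n+1}=\sum_h\big[\delta_n(Q_h(X_{n+1}))\big]_{4(K_n+2)h}. \tag{2.3}$$

This rule uses neither $\alpha$, nor $\gamma$, nor any bound on $\Psi$ or on its Lipschitz constant.

## 3. Some preliminary results

Let $\Sigma_n(Q)=\sum_{i=1}^n\varepsilon_iI\{X_i\in Q\}$. A cube of side $h$ is *good* at time $n$ if $N_n(Q)>0$ and $|\Sigma_n(Q)|\le hN_n(Q)$. A time $i$ is *$h$-bad* if $Q_h(X_i)$ is not good at time $i-1$. Let $B_n(h)$ be the number of $h$-bad times $i\le n$, and put

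$$v_i(S)=\mathrm E\big(|Y_i|^qI\{|Y_i|>S\}\mid\mathscr G_i\big).$$

We shall use the inequality

$$|a+b|^q\le|a|^q+q|a|^{q-1}\operatorname{sgn}(a)\,b+2|b|^q, \tag{3.1}$$

which holds because the derivative of $|x|^q$ is $(q-1)$-Hölder with constant at most $2q$.

PROPOSITION 1. *Assume* (H1)–(H4). *Almost surely, for all $n$, all $h$ and all real $R\ge1$, with $S=R^{\alpha/\gamma}$,*

$$B_n(h)\le C\Big\{\Big(\frac Rh\Big)^d\Big(\frac Sh\Big)^\kappa+\sum_{i=1}^n\big[I\{|X_i|\ge R\}+S^{-q}v_i(S)\big]\Big\}. \tag{3.2}$$

This is proved in Appendix I.

PROPOSITION 2. *Assume* (H1)–(H4) *and use the predictor* (2.3). *Let $h_i$ be the largest $h$ for which $i$ is $h$-bad, or $0$ if there is none. Almost surely, $\sup_ie_i<\infty$, and $e_i\le Ch_i$ for all large $i$. Consequently, for each $p>0$,*

$$M_n(\eta)\le C+\sum_{h\ge\eta/C}B_n(h),\qquad n\mathscr E_n(p)\le C+C\sum_hh^pB_n(h). \tag{3.3}$$

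PROOF. For $\mu(Q)>0$, let $\bar\Psi(Q)$ be the $\mu$-average of $\Psi$ on $Q$. Define $\delta(Q)$ from $\bar\Psi$ as $\delta_n(Q)$ was defined from $\bar Y_n$. By (H3), $K=\sup_Q|\delta(Q)|/h$ is finite.

For $\mu$-almost every $x$, all cubes containing $x$ have positive measure and $\bar\Psi(Q_h(x))\to\Psi(x)$. Telescoping gives $|\Psi(x)-\bar\Psi(Q_h(x))|\le Kh$. Hence, almost surely, every good cube satisfies

$$|\bar Y_n(Q)-\bar\Psi(Q)|\le(K+1)h. \tag{3.4}$$

If $Q$ and its parent (when it has one) are good, it follows that

$$|\delta_n(Q)|\le4(K+1)h. \tag{3.5}$$

By (3.1) and Doob's inequality, the sum of $\mathrm E\max_{n\le2^m}|\Sigma_n(Q)|^q$ over all cubes of one side is $O(2^m)$, uniformly in that side. The probability that this maximum of $|\Sigma_n(Q)|$ exceeds $2^{m-1}/m^2$ for some cube of side $h\ge1/m$ is therefore $O(m^{2q+1}2^{-m(q-1)})$, which is summable. If $2^{m-1}<n\le2^m$, an eligible cube has $h\ge1/m$ and $hN_n(Q)\ge2^{m-1}/m^2$. Thus, eventually, all eligible cubes are good. The parent of an eligible cube is eligible, so (3.5) gives $K_n\le4(K+1)$ eventually.

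By the ergodic theorem, each cube of positive measure is eventually eligible and $\delta_n(Q)\to\delta(Q)$. So we also have $K_n\ge K-1$ eventually.

Since $K_n$ and $\Psi$ are bounded, so is $e_i$. This settles the case $h_i=1$. Now let $i$ be large and $h>h_i$. By (3.5), no term of side at least $h$ in the series for $\hat Y_i$ is truncated, and these terms add up to $\bar Y_{i-1}(Q_h(X_i))$. By (3.4), this mean is within $(2K+1)h$ of $\Psi(X_i)$. The other terms contribute at most $4(K_{i-1}+2)h$. Take $h=2h_i$, or let $h\to0$ if $h_i=0$. □

PROPOSITION 3. *For $j\ge1$, let $n_j\in\mathbb N$, $\eta_j\in(0,1]$ and $w_j>0$, and put*

$$R_j=(w_jn_j\eta_j^D)^{\lambda/\alpha},\qquad \beta_j=w_jR_j^{-\alpha}=w_j^{1-\lambda}(n_j\eta_j^D)^{-\lambda}.$$

*Suppose that $\sum w_j\le1/2$, $R_1\ge1$ and $R_{j+1}\ge2R_j$. There are disjoint sets $E_j\subset\mathbb R$ and a constant $c>0$ with the following property. For every predictor there is an independent example for which, almost surely,*

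$$\#\{i\le n_j: X_i\in E_j^d,\ e_i\ge\eta_j\}\ge c\,n_j\beta_j\quad\text{for all large }j. \tag{3.6}$$

*If $\alpha=\gamma$, there is also a Markov example satisfying* (3.6). *If $\alpha=\gamma=2$, it satisfies, for every nondecreasing $\Phi\ge0$,*

$$\mathrm E\,\Phi(|Z_1|)\le\Phi(1)+(d+1)\sum_j\beta_j\Phi(16R_j). \tag{3.7}$$

This is proved in Appendix II.

## 4. Main results and concluding remarks

From now on, $\epsilon_n$ is an arbitrary positive sequence tending to zero.

THEOREM 1. *Let $\alpha>0$, $\gamma>1$ and $0<\eta(n)\le1$, with $n\eta(n)^D\to\infty$. For every predictor and every $\epsilon_n$, there is a process in $\mathscr P(\alpha,\gamma)$ such that*

$$\limsup_{n\to\infty}\frac{M_n(\eta(n))}{\epsilon_n\,n\,(n\eta(n)^D)^{-\lambda}}\overset{\text{a.s.}}=\infty. \tag{4.1}$$

*It can be taken to be an independent example or, when $\alpha=\gamma$, a Markov example.*

PROOF. Take $w_j=2^{-j-1}$ and $\eta_j=\eta(n_j)$. Let $n_j$ grow so fast that Proposition 3 applies and $\epsilon_{n_j}\le w_j/j$. By (3.6), the ratio in (4.1) at $n=n_j$ is eventually at least $cw_j^{1-\lambda}/\epsilon_{n_j}\ge cj$. □

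THEOREM 2. *For all $\alpha>0$, all $\gamma>1$ and every process in $\mathscr P(\alpha,\gamma)$, the predictor* (2.3) *satisfies, almost surely,*

$$M_n(\eta)\le C\,n\,(n\eta^D)^{-\lambda}\quad\text{for all }n\ge1\text{ and }\eta>0. \tag{4.2}$$

PROOF. Let $u=nh^D$. If $u\ge1$, apply (3.2) with $R=u^{\lambda/\alpha}$ and $S=u^{\lambda/\gamma}$. The first term equals $h^{-D}u^{1-\lambda}=nu^{-\lambda}$. The $i$th summand is at most $u^{-\lambda}[|X_i|^\alpha+\mathrm E(|Y_i|^\gamma\mid\mathscr G_i)]$. By (2.2) and the trivial bound $B_n(h)\le n$,

$$B_n(h)\le Cn\min\{1,(nh^D)^{-\lambda}\}. \tag{4.3}$$

Insert this in (3.3) and sum the geometric series. The additive constant is absorbed, because $\lambda<1$ and $M_n(\eta)=0$ for $\eta>\sup_ie_i$. □

REMARKS. 1. In the worst case over $\mathscr P(\alpha,\gamma)$, dependence costs nothing. The bound (4.2) holds under ergodicity and cannot be improved under independence.

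2. There is no conflict with the arbitrarily slow convergence of ergodic averages recalled in [10, Remark 8]. A process which is slow to visit a region also asks for few predictions there.

3. For every $\gamma>1$, the predictor (2.3) satisfies $e_nI\{X_n\in\Delta\}\to0$ almost surely for each compact $\Delta$. Indeed, only finitely many cubes of side at least $h$ meet $\Delta$. Those of positive measure are eventually good and the others are never visited, so Proposition 2 applies.

4. Theorem 2 uses no densities. It therefore covers the autoregression with Bernoulli innovations which motivates [10], and whose transition laws are discrete.

## 5. Generalisation to average errors

We call $\psi_n$ the *optimal rate* of an error statistic $T_n$ over a class of processes if both of the following hold.

(a) With the predictor (2.3), $T_n=O(\psi_n)$ almost surely for every process in the class.

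(b) For every predictor and every $\epsilon_n$, some process in the class has $\limsup T_n/(\epsilon_n\psi_n)=\infty$ almost surely.

THEOREM 3. *Let $\alpha>0$, $\gamma>1$ and $p>0$. The optimal rate of $\mathscr E_n(p)$ over $\mathscr P(\alpha,\gamma)$ is*

$$\psi_n=\begin{cases}n^{-p/D}&\text{if }p<r,\\ (\log n/n)^{\lambda}&\text{if }p=r\text{ and }\gamma>2,\\ n^{-\lambda}&\text{if }p>r.\end{cases}$$

*The process in* (b) *can be taken to be an independent example or, when $\alpha=\gamma$, a Markov example.*

PROOF. *Upper bounds.* For $p\ne r$, insert (4.3) in the second inequality of (3.3) and sum.

Let $p=r$ and $\gamma>2$. Put $u=nh^D/\log n$, so that $h^r=\psi_nu^\lambda$. The sides with $u<1$ contribute $O(n\psi_n)$ to $\sum_hh^rB_n(h)$. There are $O(\log n)$ other sides. For these, (3.2) with $R=u^{\lambda/\alpha}$ and $S=u^{\lambda/\gamma}$ gives

$$h^rB_n(h)\le C\psi_n\Big\{\frac n{\log n}+\sum_{i=1}^n\big[R^\alpha I\{|X_i|\ge R\}+S^{\gamma-2}v_i(S)\big]\Big\}.$$

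As $h$ varies, $R$ and $S$ run through geometric progressions with fixed ratios. Since $\gamma>2$, the sum over $h$ of the square bracket is at most a constant times $|X_i|^\alpha+\mathrm E(|Y_i|^\gamma\mid\mathscr G_i)$. Now use (2.2).

*Lower bounds.* We have $\mathscr E_n(p)\ge\eta^pM_n(\eta)/n$. For $p>r$, apply Theorem 1 with $\eta(n)=1$. For $p<r$, apply it with $\sqrt{\epsilon_n}$ in place of $\epsilon_n$ and with

$$\eta(n)=t_nn^{-1/D},\qquad t_n=\min\{n^{1/D},\epsilon_n^{-1/(2r-2p)}\}.$$

This suffices, because $\eta(n)^p\sqrt{\epsilon_n}\,t_n^{-r}\ge\epsilon_nn^{-p/D}$.

For $p=r$ we choose the triples of Proposition 3 in stages $b=1,2,\dots$. All triples of stage $b$ share one sample size $n$. Their values of $\eta$ are the integer powers of $2^{-\alpha/r}$ in $[n^{-1/(2D)},1]$, taken in increasing order. There are $J\asymp\log n$ of them, and each has weight $w=2^{-b-1}/J$.

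Within a stage, $R_j$ doubles at each step, and its first value is at least $(w\sqrt n)^{\lambda/\alpha}$. We can therefore take $n$ so large that the conditions of Proposition 3 hold and $\epsilon_n\le4^{-b}$. The sets $E_j$ are disjoint, so for large $b$ the bound (3.6) gives

$$\mathscr E_n(r)\ge cJw^{1-\lambda}n^{-\lambda}\ge c\,2^{-b-1}(J/n)^\lambda.$$

The ratio of this to $\epsilon_n\psi_n$ tends to infinity. □

When $p=r$ and $\gamma\le2$, the same arguments give (a) with $n^{-\lambda}\log n$ and (b) with $(\log n/n)^\lambda$. We do not determine the power of the logarithm in that case.

## 6. Application to prediction for Markov processes

Let $\mathscr M_s$ be the class of stationary ergodic real Markov processes of order $s$ whose autoregression function is bounded and Lipschitz. We use the scheme (1.2), for which (H2) is automatic.

COROLLARY 1. *Let $\gamma>1$, and consider the processes in $\mathscr M_s$ with $\mathrm E|Z_1|^\gamma<\infty$. For each $\eta\in(0,1]$, the optimal rate of $M_n(\eta)$ is $n^{(s+\kappa)/(s+\kappa+\gamma)}$. The optimal rate of $\mathscr E_n(2)$ is*

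$$\begin{cases}n^{-2/(s+2)}&\text{if }\gamma>2+4/s,\\ (\log n/n)^{2/(s+2)}&\text{if }\gamma=2+4/s,\\ n^{-\gamma/(s+\kappa+\gamma)}&\text{if }1<\gamma<2+4/s.\end{cases}$$

PROOF. Here $d=s$ and $\alpha=\gamma$, so $\lambda=\gamma/(s+\kappa+\gamma)$ and $1/r=1/\gamma+1/(s+\kappa)$. Thus $r-2$ has the sign of $\gamma-2-4/s$. Apply Theorems 1–3. □

Lighter tails reduce the number of errors, but they never make it finite.

COROLLARY 2. *Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous and increasing, with $\Phi(1)\ge1$ and $\Phi(t)/t^2$ nondecreasing for $t\ge1$. Define $\ell_n$ by $\ell_n^{s+2}\Phi(\ell_n)=n$. Over the processes in $\mathscr M_s$ with $\mathrm E\,\Phi(|Z_1|)<\infty$, the optimal rate of $M_n(\eta)$ is $\ell_n^{s+2}$ for each $\eta\in(0,1]$. In particular, no predictor has $e_n\to0$ almost surely throughout this class.*

PROOF. Take $\alpha=\gamma=2$. In (3.2) with $R=S=\ell_n\ge1$, the $i$th summand is at most

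$$\big[\Phi(|X_i|)+\mathrm E(\Phi(|Y_i|)\mid\mathscr G_i)\big]/\Phi(\ell_n).$$

By the ergodic theorem, $B_n(h)=O(\ell_n^{s+2})$ for each $h$. Then (3.3) gives (a).

For (b), take $\eta_j=1$ and $R_j=2^{-j-4}\ell_{n_j}$, which corresponds to $w_j=R_j^{s+4}/n_j$. Then

$$n_j\beta_j=R_j^{s+2},\qquad \beta_j\le2^{-j-4}/\Phi(\ell_{n_j}),\qquad w_j=\beta_jR_j^2\le2^{-j-4}.$$

Let $n_j$ grow so fast that Proposition 3 applies and $j\epsilon_{n_j}\le2^{-(j+4)(s+2)}$. The moment condition follows from (3.7), and (b) follows from (3.6). Since $n_j\beta_j\to\infty$, we also have $e_n\ge1$ infinitely often. □

For instance, under $\mathrm E\exp(Z_1^2)<\infty$ the optimal number of errors is of order $(\log n)^{1+s/2}$.

## Appendix I

The noise sums of different cubes are dependent, and their visiting times may depend on past noise. The following lemma replaces independence. It uses only that one cube changes at a time, and that this cube is known before the response.

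LEMMA 1. *Consider finitely many disjoint cubes $Q$. For each, let $U_i(Q)\ge0$, $i\ge0$, be adapted to $\{\mathscr F_i\}$, with $U_0(Q)$ nonrandom and $U_i(Q)=U_{i-1}(Q)$ when $X_i\notin Q$. Suppose that*

$$\mathrm E(U_i(Q)\mid\mathscr G_i)\le U_{i-1}(Q)+b_i,$$

*where $b_i\ge0$ is $\mathscr G_i$-measurable. Put*

$$\Lambda_n=\sum_QU_0(Q)+\sum_{i=1}^nb_i,\qquad W_n=\#\{Q:\max_{i\le n}U_i(Q)\ge1\}.$$

*Then for $t\ge2$, with probability at least $1-2/t$,*

$$W_n\le2\min\{\Lambda_n+\log t,\ t^2\Lambda_n\}\quad\text{for all }n. \tag{AI.1}$$

PROOF. Stop each $U(Q)$ when it first enters $[1,\infty)$. This preserves the hypotheses and $W_n$. For $z>0$, let

$$\Pi_i=e^{-z\Lambda_i}\prod_Q\big(1+zU_i(Q)\big).$$

At step $i$ at most one factor of the product changes, and its index is $\mathscr G_i$-measurable. Hence

$$\mathrm E(\Pi_i\mid\mathscr G_i)\le\Pi_{i-1}e^{-zb_i}(1+zb_i)\le\Pi_{i-1}.$$

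Also $\Pi_0\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-1/t$,

$$W_n\log(1+z)\le z\Lambda_n+\log t\quad\text{for all }n.$$

The choice $z=1$ gives the first bound. The choice $z=t^2-1$ gives $W_n-\frac12\le t^2\Lambda_n$, which implies the second because $W_n$ is an integer. □

PROOF OF PROPOSITION 1. Rounding $R$ up to a power of 2 increases the first term of (3.2) by a bounded factor and does not increase the sum. So let $R$ be a power of 2. Consider the $G=(2R/h)^d$ cubes of side $h$ in $[-R,R)^d$, and set

$$k_l=2^l(S/h)^\kappa\quad(l\ge0),\qquad H_n=Gk_0+S^{-q}\sum_{i=1}^nv_i(S).$$

Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where the two terms are $Y_iI\{|Y_i|\le S\}$ and $Y_iI\{|Y_i|>S\}$, each centred conditionally on $\mathscr G_i$. Split $\Sigma_i=\Sigma_i'+\Sigma_i''$ accordingly. Fix $l$, put $a=h/(4S^2)$, and define

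$$U_i(Q)=2\cosh\big(a\Sigma_i'(Q)\big)\exp\Big(-\frac{a^2S^2}2N_i(Q)-2^{l-4}\Big)+\Big|\frac{2\Sigma_i''(Q)}{hk_l}\Big|^q.$$

By Hoeffding's lemma, $\mathrm E(e^{\pm a\varepsilon_i'}\mid\mathscr G_i)\le e^{a^2S^2/2}$, so the first term does not increase in conditional mean. For the second term, use (3.1) and $\mathrm E(|\varepsilon_i''|^q\mid\mathscr G_i)\le2^qv_i(S)$. Lemma 1 therefore applies with $b_i=32(hk_l)^{-q}v_i(S)$. Denote its quantities by $\Lambda_{n,l}$ and $W_{n,l}$. Since $k_0^{q-1}=(S/h)^q$,

$$k_l\Lambda_{n,l}=2Gk_02^le^{-2^{l-4}}+32\cdot2^{-l(q-1)}S^{-q}\sum_{i=1}^nv_i(S)\le C2^{-l(q-1)}H_n, \tag{AI.2}$$

where $C$ does not depend on $l$.

Suppose that $Q$ is not good at time $i$ and that $k_l\le N_i(Q)<2k_l$. Then $|\Sigma_i''(Q)|$ or $|\Sigma_i'(Q)|$ exceeds $hk_l/2$. In the first case $U_i(Q)\ge1$. This also holds in the second case, because $\kappa\ge2$ gives

$$a|\Sigma_i'(Q)|-\frac{a^2S^2}2N_i(Q)\ge\frac{k_lh^2}{16S^2}\ge2^{l-4}.$$

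For each cube $Q$ and integer $N$, at most one time $i$ has $X_i\in Q$ and $N_{i-1}(Q)=N$. Sorting the bad times by $N$, we obtain

$$B_n(h)\le\sum_{i=1}^nI\{|X_i|\ge R\}+2Gk_0+2\sum_{l\ge0}k_lW_{n,l}. \tag{AI.3}$$

Apply Lemma 1 to each triple $(h,R,l)$ with $t=t_0(l+\log_2G)^4$, where $t_0\ge2$. At most $m^2$ triples have $l+\log_2G=m$, so the total failure probability is $O(1/t_0)$. Almost surely, then, there is a finite $t_0$ for which (AI.1) holds for all triples.

For $2^l\le\sqrt G$, use the first bound in (AI.1). By (AI.2), these terms contribute to the last sum in (AI.3) at most

$$CH_n+Ck_0\sqrt G\,\log\big(t_0(2\log_2G)^4\big)\le CH_n.$$

For $2^l>\sqrt G$ we have $t\le t_0(3l)^4$. By the second bound in (AI.1), these terms contribute at most

$$CH_n\sum_ll^82^{-l(q-1)}\le CH_n.$$

This proves (3.2). □

## Appendix II

PROOF OF PROPOSITION 3. All constants here are nonrandom and independent of $j$.

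*Step 1: cells and responses.* Put $S_j=R_j^{\alpha/\gamma}$ and $k_j=(S_j/\eta_j)^\kappa$. By (2.1),

$$n_j\beta_j=(R_j/\eta_j)^dk_j. \tag{AII.1}$$

Let $E_j$ be the union of the intervals

$$\pm\big[4m+\tfrac32+2l\eta_j,\ 4m+\tfrac32+(2l+1)\eta_j\big],$$

over integers $m\in[R_j,2R_j)$ and $l\ge0$ with $(2l+1)\eta_j\le1$. There are $\asymp R_j/\eta_j$ of them, at mutual distances at least $\eta_j$. The sets $E_j$ are at distance at least 1 from each other and from $E_0=4\mathbb Z+[-\frac12,\frac12]$.

A *cell of type $j$* is a product of $d$ intervals of $E_j$. There are $G_j\asymp(R_j/\eta_j)^d$ such cells. Give every cell $A$ a sign $\theta_A$, and define

$$\Psi(x)=\sum_{j\ge1}\ \sum_{A\text{ of type }j}\theta_A\big(\eta_j-2\operatorname{dist}(x,A)\big)_+.$$

The summands are nonzero on disjoint sets, so $|\Psi|\le1$ and $\Psi$ is 2-Lipschitz. It equals $\theta_A\eta_j$ on $A$, and it vanishes at points with a coordinate in $E_0$.

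Let $g$ be a smooth even density, positive exactly on $(-\frac12,\frac12)$. Let $\nu_j$ be the uniform mixture of the copies of $g$ rescaled to the intervals of $E_j$. The $\nu_j$ are even and uniformly bounded.

Set $\pi_j=1$ if $\gamma\ge2$, and $\pi_j=1/k_j$ if $\gamma<2$. Then $y_j=\eta_j\sqrt{k_j/\pi_j}$ satisfies $y_j\ge1$ and $\pi_jy_j^\gamma=R_j^\alpha$. Choose $T_j\in4\mathbb N$ with $2y_j\le T_j\le6y_j$, and put $\tau_j=\eta_j/(\pi_jT_j)$. Then

$$\tau_j\le\tfrac12,\qquad \pi_j\tau_j^2\le\frac1{4k_j},\qquad \beta_j\pi_jT_j^\gamma\le6^\gamma w_j. \tag{AII.2}$$

A *word of type $j\ge1$* consists of an *address* in $\mathbb R^d$ with density $\nu_j^{\otimes d}$, followed by a *response* $T_j\xi+\zeta$. Here $\zeta$ has density $g$ and is independent of the rest. Given an address in the cell $A$, the *mark* $\xi$ has law

$$\mathrm P(\xi=\pm1)=\tfrac12\pi_j(1\pm\theta_A\tau_j),\qquad \mathrm P(\xi=0)=1-\pi_j.$$

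The response lies in $E_0$ and has conditional mean $\theta_A\eta_j$. A word of type 0 has response $\zeta$. Words are drawn independently, with type $j\ge1$ having probability $\beta_j$ and type 0 having probability $\beta_0=1-\sum_{j\ge1}\beta_j\ge\frac12$.

*Step 2: the two processes.* For the independent example, give each word of type 0 an independent address with density $g^{\otimes d}$, and let $(X_i,Y_i)$ be the $i$th word. The regression function is $\Psi$. The density of $X_1$ is in $\mathscr C_0$ and is positive near 0. Condition (H4) follows from $\beta_jR_j^\alpha=w_j$ and (AII.2).

For the Markov example, words of type 0 have no address. Write the words one after another as a scalar sequence, and let $\{Z_i\}$ be the stationary version of this renewal process. A given time is covered by a word of type $j$ with probability at most $(d+1)\beta_j$. This gives (H4) when $\alpha=\gamma$. It also gives (3.7), since for $\alpha=\gamma=2$ all entries of a word of type $j$ are bounded by $16R_j$.

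Given the whole past, the law of the next value is as follows.

1. If the last value is in $E_0$, it has density $\beta_0g+\sum_j\beta_j\nu_j$.
2. If the last $d$ values form a point of a cell, it is the response law of that cell.
3. Otherwise the last value is in some $E_j$ with $j\ge1$, and the density is $\nu_j$.

Thus $\{Z_i\}$ is Markov of order $d$. In cases 1 and 3 the law is even and one of the last $d$ values is in $E_0$. So the autoregression function is $\Psi$.

From any state, the current word ends within $d$ steps. With probability at least $4^{-d}$, only words of type 0 follow until step $2d$. The $2d$-step kernel of $\{X_i\}$ therefore dominates $4^{-d}g^{\otimes d}$. This is Doeblin's condition, which gives ergodicity and geometric $\phi$-mixing.

The transition densities form a countable, uniformly bounded family in $\mathscr C_0$. All their mixtures, including $f$ and the $f_i$, are thus in $\mathscr C_0$, and $f$ is positive near 0. For $i>d$, $f_i$ is a member of the family. By the ergodic theorem and Scheffé's lemma, the frequencies of the members converge in $\ell^1$ to their probabilities. Hence $n^{-1}\sum_{i\le n}f_i\to f$ uniformly, almost surely.

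*Step 3: many cells remain undecided.* Let the $\theta_A$ be independent fair signs. Call the types, positions, addresses and variables $\zeta$ of all words the *skeleton*. Its law does not involve the signs. Independently of the skeleton, give each cell an infinite list of marks, conditionally independent given the signs. The words with address in that cell use its marks in order, starting from the word that covers time 1.

Fix a large $j$ and drop it from the notation. For a cell $A$ of type $j$, let $N_A=\#\{i\le n:X_i\in A\}$. This is the number of words which start in $[1,n]$ and have address in $A$. The words starting at positive times are independent and identically distributed, and between $\lfloor n/(d+1)\rfloor$ and $n$ of them start in $[1,n]$. By (AII.1), each has address in $A$ with probability $\beta/G\asymp k/n$.

So $N_A$ lies between two binomial variables with means of order $k$. Chebyshev's inequality gives constants $c_1,c_2>0$ such that

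$$c_1k\le N_A\le c_2k \tag{AII.3}$$

with probability $1-O(1/k)$. By Markov's inequality, (AII.3) holds for at least $3G/4$ cells, except on an event of probability $O(1/k)$.

The log-likelihood ratio for $\theta_A$ based on the first $m$ marks of $A$ is

$$L_{A,m}=\log\frac{1+\tau}{1-\tau}\ \sum_{l\le m}\xi_{A,l}.$$

The logarithm is at most $3\tau$. By (AII.2), given $\theta_A$, the increments have mean at most $1/k$ in absolute value and variance at most $3/k$. Kolmogorov's inequality gives a constant $c_3$ such that

$$\max_{m\le c_2k+2}|L_{A,m}|\le c_3 \tag{AII.4}$$

with probability at least $3/4$. These events are independent for different cells. So (AII.4) holds for at least $G/2$ cells, except on an event of probability $O(1/G)$.

Let $\mathscr D$ be generated by the skeleton and by the marks of all words that contribute a coordinate to $X_1,\dots,X_n$. At most $N_A+2$ marks of $A$ are revealed in this way. Call $A$ *undecided* if $N_A\ge c_1k$ and the log-likelihood ratio of its revealed marks is at most $c_3$ in absolute value. This property is $\mathscr D$-measurable. By (AII.3) and (AII.4), at least $G/4$ cells are undecided, except on an event of probability $O(1/k+1/G)$.

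*Step 4: counting the errors.* The predictions $\hat Y_1,\dots,\hat Y_n$ are $\mathscr D$-measurable. The numbers of revealed marks depend only on the skeleton, so the signs are conditionally independent given $\mathscr D$. In an undecided cell, each sign has conditional probability at least $(1+e^{c_3})^{-1}$.

Every real number is at distance at least $\eta$ from $\eta$ or from $-\eta$. Hence, for each cell, one of the two values of $\theta_A$ makes $e_i\ge\eta$ at no fewer than $N_A/2$ of its visits. This value can be chosen $\mathscr D$-measurably.

Apply Chebyshev's inequality conditionally on $\mathscr D$. For some $c_4>0$, at least $c_4G$ cells each produce at least $c_1k/2$ such errors, except on an event of total probability $O(1/k+1/G)$. By (AII.1), $Gk\asymp n\beta$, so this is the inequality in (3.6).

Both $k_j$ and $G_j$ are bounded below by geometrically increasing sequences, so the exceptional probabilities are summable. By the Borel–Cantelli lemma, (3.6) holds almost surely under the joint law of the signs and the process. By Fubini's theorem, it holds almost surely for some fixed choice of the signs. □
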